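\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title[Asymptotic normality for tempered Pareto-type tails]
{A short proof of asymptotic normality for Weibull tempered Pareto-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Claim sizes that follow a power law over a wide range often thin out faster at the very top. Albrecher, Araujo-Acuna and Beirlant model this by Weibull tempering of a Pareto-type tail, and obtain a normal limit, with explicit bias, for the pseudo maximum likelihood estimator based on the peaks over a threshold. We give a short proof of their theorem. The expected score is exactly a matrix times the parameter error, and a count of zeros shows that this matrix is invertible at all parameter values. The likelihood equations are therefore a fixed point equation for a nearly constant map. Existence, uniqueness, consistency and the linear approximation of the estimator all follow from one elementary bound on the empirical survival function.
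\end{abstract}

\maketitle

\section{Introduction}

Power laws describe large losses in insurance and elsewhere, but they can overstate the frequency of the very largest ones. Meerschaert et al.\ \cite{MRS} accounted for this by multiplying a Pareto tail by an exponential factor, and Raschke \cite{Raschke} used a Weibull factor. Albrecher et al.\ \cite{AAB} also allowed a slowly varying function $\ell$, which gives
\begin{equation}\label{model}
\oF(x)=\Prob(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau},\qquad \alpha,\beta,\tau>0.
\end{equation}
They fitted this model to the peaks over a threshold (POT). Their main result \cite[Theorem 2.1]{AAB} is the asymptotic normality of the resulting pseudo maximum likelihood estimator.

The proof in \cite{AAB}, the only one known to us, follows the classical pattern. The three likelihood equations are expanded, the nine random coefficients are shown to converge at an intermediate parameter value, and the mean and covariance of the score are found entry by entry. Consistency of the estimator and invertibility of the information matrix are used without proof. One could complete this argument with the general theory of estimating equations, as presented by Jacod and S{\o}rensen \cite[Section 2]{JS}. That route requires uniform convergence of the random Jacobian and nonsingularity of its limit, then a local construction of a consistent root, and then the expansion. For the corresponding theory for generalized Pareto fits, see Drees et al.\ \cite{DFH} and Dombry et al.\ \cite{DPR}.

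In this paper we use a property of the model that makes these separate stages unnecessary. If $g_\eta$ is the fitted density with parameter $\eta$ and $s_\eta$ is its score, then
\[
\int s_\eta\, g_\zeta\,du=J(\eta,\zeta)(\zeta-\eta),
\qquad\text{with $J(\eta,\zeta)$ invertible for \emph{all} $\eta,\zeta$.}
\]
We can thus solve for the estimation error without first knowing that it is small. No preliminary consistency argument and no law of large numbers for the Hessian are needed. Differentiating the same identity gives the covariance of the score. The probabilistic input is the variance of a binomial variable and Lyapunov's central limit theorem.

The tools are classical. On the logarithmic scale the fitted law is the Gompertz--Makeham law, and writing the expected score and the information in terms of hazard rates is familiar in survival analysis; see Hjort \cite{Hjort} and Efron and Johnstone \cite{EJ}. The determinant argument comes from the theory of Chebyshev systems \cite{KS}. Contractions are used in \cite{JS} to construct roots near the true value, and expressing an estimator through a tail empirical process is common in extreme value theory \cite{DFH}. Our contribution is the global invertibility of $J$ in this model and the proof built on it.

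Section \ref{sec2} sets up the model and states the theorem. Section \ref{sec3} relates the statement to that of \cite{AAB}, and Section \ref{sec4} contains closing remarks. The proofs are in the Appendix.

\section{The tempered POT model and its estimation}\label{sec2}

Let $t=t_n\to\infty$ be a sequence of thresholds. We work in the rough tempering regime of \cite{AAB}:

\medskip\noindent
$(\mathcal M)$ For each $n$, the variables $X_1,\ldots,X_n$ are independent with survival function \eqref{model}, where $\beta=\beta_t$ satisfies $\beta_t t\to\beta_\infty\in(0,\infty)$.

\medskip\noindent
Put $\lambda_t=(\beta_t t)^\tau$ and $\lambda=\beta_\infty^\tau$, so that
\[
\theta_t:=(\alpha,\lambda_t,\tau)^\top\ \to\ \theta:=(\alpha,\lambda,\tau)^\top .
\]
For $\eta=(\eta_1,\eta_2,\eta_3)^\top\in\Theta:=(0,\infty)^3$ and $u\ge1$, the fitted survival function and its density are
\[
\oG_\eta(u)=u^{-\eta_1}e^{-\eta_2(u^{\eta_3}-1)},\qquad
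g_\eta(u)=\frac{q_\eta(u)}{u}\,\oG_\eta(u),\qquad
q_\eta(u)=\eta_1+\eta_2\eta_3u^{\eta_3}.
\]
Let $U_1,\ldots,U_N$ be the ratios $X_j/t$ for which $X_j>t$. Given $N$, they are independent with survival function
\begin{equation}\label{pot}
\oF_t(u)=\frac{\ell(tu)}{\ell(t)}\,\oG_{\theta_t}(u),\qquad u\ge1 .
\end{equation}
The pseudo likelihood is $L(\eta)=\prod_{j=1}^N g_\eta(U_j)$. With $\nabla$ denoting the gradient in the parameter, the likelihood equations are
\begin{equation}\label{lik}
\sum_{j=1}^N s_\eta(U_j)=0,\qquad
s_\eta(u):=\nabla\log g_\eta(u)=\frac{\nabla q_\eta(u)}{q_\eta(u)}-\int_1^u\nabla q_\eta(v)\,\frac{dv}{v}.
\end{equation}

Write $h_\rho(u)=(u^\rho-1)/\rho$. The second order condition is that, for some $D\in\R$ and $\rho<0$,
\begin{equation}\label{second}
\frac{\ell(xu)}{\ell(x)}=1+Dx^\rho h_\rho(u)+o(x^\rho)\quad\text{as $x\to\infty$, for each $u>1$.}
\end{equation}
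In \cite{AAB} it is imposed without the remainder term. The limit law involves
\begin{equation}\label{Ib}
\bI=-\int_1^\infty (\nabla^2\log g_\theta)\,g_\theta\,du,\qquad
\bb=\int_1^\infty s_\theta\,\{h_\rho q_\theta-u^\rho\}\,\oG_\theta\,\frac{du}{u}.
\end{equation}

\begin{theorem}\label{main}
Assume $(\mathcal M)$ and \eqref{second}, and suppose that $k:=n\oF(t)\to\infty$ and $\sqrt k\,t^\rho\to\nu\in[0,\infty)$. Let $K\subset\Theta$ be any compact convex set with $\theta$ in its interior. With probability tending to one, the equations \eqref{lik} have exactly one solution $\hat\theta_t$ in $K$. The matrix $\bI$ is invertible, and
\begin{equation}\label{limit}
\sqrt{k}\,\big(\hat\theta_t-\theta_t\big)\to_d\mathcal N_3\big(D\nu\,\bI^{-1}\bb,\ \bI^{-1}\big).
\end{equation}
The same limit holds with $\theta$ in place of $\theta_t$ if and only if $\sqrt k(\lambda_t-\lambda)\to0$, and so in particular when $\beta_t=\beta_\infty/t$.
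\end{theorem}

\noindent The proof is given in the Appendix.

\section{Comparison with the original statement}\label{sec3}

This section explains why Theorem \ref{main} gives the result of \cite{AAB} in full. It is not used in the proof.

\medskip\noindent
\textbf{The constants.} With $q=\alpha+\lambda\tau u^\tau$ and $y=\log u$, the score is
\[
s_\theta(u)=\Big(\frac1q-y,\ \ \frac{\tau u^\tau}{q}-(u^\tau-1),\ \
\lambda u^\tau\Big\{\frac{1+\tau y}{q}-y\Big\}\Big)^\top,
\]
and the symmetric matrix $M=-\nabla^2\log g_\theta$ has entries
\begin{gather*}
M_{1,1}=\frac1{q^2},\qquad M_{1,2}=\frac{\tau u^\tau}{q^2},\qquad
M_{2,2}=\frac{\tau^2u^{2\tau}}{q^2},\qquad M_{1,3}=\frac{\lambda u^\tau(1+\tau y)}{q^2},\\
M_{2,3}=u^\tau\Big\{y-\frac{\alpha(1+\tau y)}{q^2}\Big\},\qquad
M_{3,3}=\lambda u^\tau\Big\{y^2-\frac{2y}{q}+\frac{\lambda u^\tau(1+2\tau y)-\alpha\tau y^2}{q^2}\Big\}.
\end{gather*}
Substitution in \eqref{Ib} gives exactly the nine integrals listed in \cite[Theorem 2.1]{AAB}. (That theorem prints $\beta x^\tau$ for $(\beta x)^\tau$, and the third likelihood equation displayed before it has $y$ for $1+\tau y$ in the numerator. We follow the model definition and the Appendix of \cite{AAB}.)

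\medskip\noindent
\textbf{The centring.} The result in \cite{AAB} is centred at $\theta$, and its proof takes $\lambda_t=\lambda$ in \eqref{pot}. Some condition of this kind is needed. For example, $\lambda_t=\lambda+t^{\rho/2}$ is compatible with $(\mathcal M)$, but gives $\sqrt k(\lambda_t-\lambda)\to\infty$ when $\nu>0$. The last sentence of Theorem \ref{main} covers every case in which the limit with centring $\theta$ is true.

\medskip\noindent
\textbf{The estimator.} The proof in \cite{AAB} concerns a consistent solution of \eqref{lik}. With probability tending to one, any such solution lies in $K$ and hence equals $\hat\theta_t$. One cannot instead maximize $L$ over all of $\Theta$. Indeed, let $U_*=\max_jU_j$ and $\eta=(\alpha,U_*^{-r},r)^\top$. Then $\oG_\eta(U_j)\ge U_j^{-\alpha}/e$ and $q_\eta(U_j)\ge\alpha$ for all $j$, while $q_\eta(U_*)=\alpha+r$. So $L(\eta)\to\infty$ as $r\to\infty$. On compact sets, however, the two definitions agree.

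\begin{proposition}\label{max}
In the setting of Theorem \ref{main}, with probability tending to one, $\hat\theta_t$ is the unique maximizer of $L$ over $K$.
\end{proposition}

\section{Conclusion}\label{sec4}

The limit law of \cite{AAB} follows from an exact factorization of the expected score and a first moment bound on the empirical survival function. The same argument supplies the existence and consistency that the original proof assumes, and shows that a fixed compact set contains no other root with probability tending to one. Apart from smoothness and tail decay, it uses only that the linear combinations counted in Lemma \ref{key} have fewer zeros than the model has parameters. As in the original theorem, the threshold is deterministic; data driven thresholds are not treated here.

\section{Appendix: Proof of Theorem \ref{main}}

Integrals without limits are over $(1,\infty)$, a prime denotes $\partial/\partial u$, and $C,c$ are constants that may change from line to line. For parameters in a compact subset of $\Theta$, the functions $q_\eta$, $1/q_\eta$, $\log g_\eta$ and each of their derivatives are bounded by some $Cu^c$, while $\oG_\eta$ decays faster than any power, uniformly in $\eta$. This justifies differentiation under the integrals below. By Fubini's theorem, a variable $U\ge1$ with survival function $S$ satisfies
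\begin{equation}\label{fub}
\E f(U)=f(1)+\int f'S\,du\qquad\text{if $f\in C^1$ and }\int|f'|S\,du<\infty .
\end{equation}
We also use Andr\'eief's identity \cite{Forrester}, the integral form of the Cauchy--Binet formula: for a measure $\mu$ on $(1,\infty)$ and $\phi,\psi\in L^2(\mu;\R^3)$,
\begin{equation}\label{andreief}
\det\int \phi\,\psi^\top d\mu=\int_{u_1<u_2<u_3}\det[\phi_i(u_j)]\,\det[\psi_i(u_j)]\,d\mu^{\otimes3}.
\end{equation}

\begin{lemma}\label{key}
There is a smooth matrix function $J$ on $\Theta^2$, invertible everywhere, with
\begin{equation}\label{factor}
\int s_\eta\,g_\zeta\,du=J(\eta,\zeta)(\zeta-\eta).
\end{equation}
Moreover $J(\theta,\theta)=\bI=\int s_\theta s_\theta^\top g_\theta\,du$.
\end{lemma}

\begin{proof}
Put $d\mu=\oG_\zeta\,du/(uq_\eta)$. Applying \eqref{fub} to the integral term of $s_\eta$ in \eqref{lik} gives
\[
\int s_\eta\,g_\zeta\,du=\int(q_\zeta-q_\eta)\,\nabla q_\eta\,d\mu .
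\]
Now $q_\zeta-q_\eta=\phi_{\eta,\zeta}^\top(\zeta-\eta)$, where
\[
\phi_{\eta,\zeta}(u)=\Big(1,\ \ \eta_3u^{\eta_3},\ \
\zeta_2\,\frac{\zeta_3u^{\zeta_3}-\eta_3u^{\eta_3}}{\zeta_3-\eta_3}\Big)^\top .
\]
The quotient is the average of $\partial_r(ru^r)$ over $r$ between $\eta_3$ and $\zeta_3$. It therefore extends smoothly to $\zeta_3=\eta_3$, with polynomial bounds as above, and $\phi_{\eta,\eta}=\nabla q_\eta$. So \eqref{factor} holds with
\[
J(\eta,\zeta)=\int\phi_{\eta,\eta}\,\phi_{\eta,\zeta}^\top\,d\mu .
\]

A nontrivial linear combination of the components of $\phi_{\eta,\zeta}$ has the form
\[
a_0+a_1u^{\eta_3}+a_2u^{\zeta_3}\quad(\zeta_3\ne\eta_3)\qquad\text{or}\qquad
a_0+(a_1+a_2\log u)u^{\eta_3}\quad(\zeta_3=\eta_3),
\]
with $(a_0,a_1,a_2)\ne0$. Unless it is a nonzero constant, its derivative has at most one zero, so by Rolle's theorem the combination has at most two zeros. Hence $\det[\phi_{\eta,\zeta}(u_1),\phi_{\eta,\zeta}(u_2),\phi_{\eta,\zeta}(u_3)]$ never vanishes on the connected set $\{1<u_1<u_2<u_3\}$, and has constant sign there. This includes the case $\zeta=\eta$, so \eqref{andreief} gives $\det J(\eta,\zeta)\ne0$.

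Finally, differentiate \eqref{factor} at $\eta=\zeta=\theta$. The derivative in $\eta$ gives $\bI=J(\theta,\theta)$, and the derivative in $\zeta$ gives $\int s_\theta s_\theta^\top g_\theta\,du=J(\theta,\theta)$.
\end{proof}

We turn to the theorem. Since $N$ is binomial with mean $k\to\infty$, we have $N/k\to1$ in probability. By conditioning on $N$, it suffices to treat an arbitrary deterministic sequence $N\sim k$, with $U_1,\ldots,U_N$ independent and distributed as in \eqref{pot}.

\medskip\noindent
\textbf{Step 1: the empirical survival function.} We first note that
\begin{equation}\label{unif}
\sup_{u\ge1}\,|\ell(tu)/\ell(t)-1|=O(t^\rho).
\end{equation}
If \eqref{second} has no remainder, this holds because $h_\rho$ is bounded. In general, \eqref{second} at $u=2$ and a geometric sum give $|\log\ell(2^mx)-\log\ell(x)|\le Cx^\rho$ for all large $x$ and all $m\ge1$. Apply this at $x=t$ and $x=tu$, and let $m\to\infty$. Since $\ell(2^mtu)/\ell(2^mt)\to1$, we obtain \eqref{unif}.

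Let $B_t=\sqrt N(\oF_t-\oG_{\theta_t})$ and $w(u)=e^{-\lambda(u^\tau-1)/4}$. By \eqref{pot}, \eqref{second} and \eqref{unif},
\begin{equation}\label{dom}
B_t\to D\nu\,h_\rho\oG_\theta\ \text{ and }\ \oF_t\to\oG_\theta\ \text{ pointwise},\qquad
|B_t|+\oF_t\le Cw^2\ \text{ for large }n .
\end{equation}
Let $S_N(u)=N^{-1}\#\{j:U_j>u\}$ and $\Delta=S_N-\oG_{\theta_t}$. As $S_N(u)$ has mean $\oF_t(u)$ and variance at most $\oF_t(u)/N$, we have $\sqrt N\,\E|\Delta|\le\oF_t^{1/2}+|B_t|\le Cw$. Integration and Markov's inequality give
\begin{equation}\label{L1}
\int u^c\,|\Delta(u)|\,du=O_p(N^{-1/2})\qquad\text{for every }c.
\end{equation}

\medskip\noindent
\textbf{Step 2: the fixed point equation.} Define
\[
H(\eta,\zeta,u)=J(\eta,\zeta)^{-1}s_\eta'(u),\qquad
T(\eta)=\theta_t+\int H(\eta,\theta_t,u)\,\Delta(u)\,du .
\]
By \eqref{fub} and \eqref{factor},
\[
\frac1N\sum_{j=1}^Ns_\eta(U_j)=\int s_\eta\,g_{\theta_t}\,du+\int s_\eta'\,\Delta\,du
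=J(\eta,\theta_t)\,\{T(\eta)-\eta\}.
\]
So the solutions of \eqref{lik} are exactly the fixed points of $T$.

On the compact convex set $K^2$, the smooth function $H(\cdot,\cdot,u)$ has supremum norm and Lipschitz constant at most $Cu^c$. With these constants put $R=C\int u^c|\Delta|\,du$, which is $O_p(N^{-1/2})$ by \eqref{L1}. For large $n$ we have $\theta_t\in K$, and then
\[
|T(\eta)-\theta_t|\le R,\qquad |T(\eta)-T(\tilde\eta)|\le R\,|\eta-\tilde\eta|\qquad(\eta,\tilde\eta\in K).
\]
Since $\theta_t$ converges to an interior point of $K$, with probability tending to one $T$ is a contraction of $K$ into itself. It then has exactly one fixed point $\hat\theta_t$ in $K$, and $|\hat\theta_t-\theta_t|\le R$.

\medskip\noindent
\textbf{Step 3: the limit.} In the equation $\hat\theta_t=T(\hat\theta_t)$, replace $H(\hat\theta_t,\theta_t,u)$ by $H(\theta,\theta,u)=\bI^{-1}s_\theta'(u)$. The error is at most $R\,(|\hat\theta_t-\theta|+|\theta_t-\theta|)=o_p(N^{-1/2})$. Writing $\sqrt N\Delta=\sqrt N(S_N-\oF_t)+B_t$ and using \eqref{fub}, we get
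\[
\sqrt N\,\bI\,(\hat\theta_t-\theta_t)
=\frac1{\sqrt N}\sum_{j=1}^N\{s_\theta(U_j)-\E s_\theta(U_j)\}+\int s_\theta'\,B_t\,du+o_p(1).
\]
By \eqref{fub}, \eqref{dom} and dominated convergence, all moments of $s_\theta(U_1)$ converge to the corresponding moments under $g_\theta$, where the mean is $0$ and the covariance is $\bI$ by Lemma \ref{key}. In particular the fourth moments are bounded, and Lyapunov's theorem shows that the normalized sum converges in law to $\mathcal N_3(0,\bI)$. Again by \eqref{dom},
\[
\int s_\theta'\,B_t\,du\ \to\ D\nu\int s_\theta'\,h_\rho\oG_\theta\,du=D\nu\,\bb .
\]
The last equality is an integration by parts, using $h_\rho(1)=0$ and $-(h_\rho\oG_\theta)'=\{h_\rho q_\theta-u^\rho\}\oG_\theta/u$. As $N\sim k$, this proves \eqref{limit}.

Centring at $\theta$ adds the deterministic vector $(0,\sqrt k(\lambda_t-\lambda),0)^\top$ to the left side of \eqref{limit}. The limit is unchanged exactly when this vector tends to zero. \qed

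\section{Appendix: Proof of Proposition \ref{max}}

This is Wald's argument \cite{Wald}. Let $m(\eta)=\int g_\theta\log g_\eta\,du$, and condition on $N$ as before. By \eqref{fub},
\[
\frac1N\log L(\eta)-m(\eta)=\int(\log g_\eta)'\,(\Delta+\oG_{\theta_t}-\oG_\theta)\,du .
\]
By \eqref{L1} and dominated convergence, this tends to zero in probability, uniformly on $K$. Distinct parameters give distinct functions $q_\eta$, and hence distinct densities, so Jensen's inequality gives $m(\eta)<m(\theta)$ for $\eta\ne\theta$. By continuity, $\max_{\partial K}m<m(\theta)$. Thus, with probability tending to one, every maximizer of $L$ over $K$ is an interior point. It then solves \eqref{lik}, and so equals $\hat\theta_t$. \qed

\end{document}
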